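# Logspace Prediction Reduces to DFA Prediction: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Warmuth [8] proved that predicting deterministic finite automata is complete for deterministic logspace under prediction-preserving reductions. We give a shorter proof of the full theorem. The automaton is defined by one rule from the set of runs of a logspace machine: it advances when the bit it reads determines the next configuration, and waits otherwise. The proof needs no intermediate prediction problem, no composition of reductions, no separate automata for different word lengths, and no simulation of head movement. The same rule gives the completeness theorems for nondeterministic and alternating finite automata.

## 1 Introduction

Suppose that words are drawn at random and labeled according to their membership in an unknown language, called the *target concept*. A prediction algorithm examines the labeled words and then tries to guess the label of a fresh one. Its time may grow with the length of a description of the target. The difficulty of the task therefore depends on how concepts are represented.

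Pitt and Warmuth [8] introduced a reducibility for comparing such tasks. Their main theorem [8, Theorem 5.1] concerns deterministic finite automata (DFAs): every prediction problem whose concepts can be evaluated in logarithmic space reduces to DFA prediction. Through this result, the cryptographic hardness of predicting Boolean formulas, proved by Kearns and Valiant [4], passes to DFAs. Our purpose is to simplify its proof.

### Previous proofs

The proof in [8] has four parts.

1. The representation is built into a Turing machine, giving a reduction to an auxiliary prediction problem for space-bounded machines. This takes some care, because the space allowed on a representation $r$ and a word $w$ is logarithmic in $|r|+|w|$ rather than in $|w|$.
2. For each word length, a DFA simulates that machine on many copies of the word. A counter replaces each left move by a trip into the next copy.
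3. These DFAs are joined by a further automaton, which selects one of them by reading a unary length prefix.
4. The two reductions are composed by a transitivity lemma.

The textbook account of Kearns and Vazirani [5, Chapter 7] uses the same simulation. Sudborough [9] had earlier used repetition of the input to remove two-way motion.

A second route is folklore. One converts the machine into a branching program for each word length. The program is then made oblivious by presenting the variables cyclically and letting each node wait for its own variable, and the result is read as an automaton. See [1] for the cost of oblivious simulations, and Myers and Urbat [7] for a passage from nondeterministic branching programs to finite automata. This waiting construction is the closest relative of the proof below.

### An automaton defined by the runs

Both routes translate the machine into a sequence of other devices. We leave the machine as it is and consider its runs on all words up to a given length. The automaton holds a configuration and reads one bit of information about the word. If all runs through that configuration that are compatible with the bit take the same next step, the automaton takes it too.

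Such an automaton cannot take a wrong step, because the true run is always among those consulted. It cannot wait long, because some bit reveals the symbol being scanned. These two observations are the whole correctness proof.

Configurations as states and repetition of the input are taken from [8], and cyclic waiting is the folklore idea above. Our encoding of words is the usual indicator encoding, a version of the device in [3, 6] of listing an assignment together with its negation. What we add is the definition of transitions by agreement among runs, which we have not seen used for this theorem.

Section 2 gives the definitions. Section 3 proves the theorem and its nondeterministic and alternating versions. Section 4 reviews what the proof saves.

## 2 Prediction Problems and Reductions

The definitions are those of [8]. Fix finite alphabets $\Sigma$ and $\Gamma$. For a language $L$, write $L^{[n]}$ for the set of its words of length at most $n$.

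**Definition 2.1** A *prediction problem* consists of a set $R\subseteq\Gamma^+$ of representations and a concept $c(r)\subseteq\Sigma^*$ for each $r\in R$. Its *evaluation problem* is $E(R)=\{(r,w): r\in R,\ w\in c(r)\}$. For a complexity class $\mathcal L$, put $\mathcal R_{\mathcal L}=\{R:E(R)\in\mathcal L\}$.

In the problem $R_{DFA}$, a representation lists the transitions, start state, and accepting states of a DFA over $\Sigma$. Its concept is the language accepted. We write $\mathcal{LOG}$ and $\mathcal{NLOG}$ for deterministic and nondeterministic logspace, and $\mathcal P$ for polynomial time.

**Definition 2.2** Let $R$ and $R'$ have concept maps $c$ and $c'$. We write $R\trianglelefteq R'$ if there are maps $f:\Sigma^*\times\mathbb N^2\to\Sigma^*$ and $g:R\times\mathbb N^2\to R'$ satisfying the following for all $s,n\in\mathbb N$, $r\in R^{[s]}$, and $w\in\Sigma^{[n]}$:

1. $w\in c(r)$ exactly when $f(w,s,n)\in c'(g(r,s,n))$.
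2. The time to compute $f(w,s,n)$ is bounded by a fixed polynomial in $|w|,s,n$.
3. The length of $g(r,s,n)$ is bounded by a fixed polynomial in $|r|,s,n$.

A problem $R'$ is *prediction-complete* for a class $\mathcal R$ if $R'\in\mathcal R$ and $R\trianglelefteq R'$ for every $R\in\mathcal R$.

**Comments:** The map $g$ is restricted only in the length of its output. We assume $0,1\in\Sigma$, as does the proof in [8]. (Over a one-letter alphabet every problem reduces to $R_{DFA}$ with $f(w,s,n)=w$, since a chain of $n+2$ states accepts $c(r)^{[n]}$.)

A Turing machine receives the pair $(r,w)$ as $\vdash r\,\#\,w\dashv$ on a read-only tape, and its input head never passes the end markers. It halts exactly when its control state is "accept" or "reject". A *configuration* records the control state, the work tape, and the head positions, but not the input.

## 3 Prediction-Completeness of Finite Automata

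**Theorem 3.1** (Pitt and Warmuth [8]) *The problem $R_{DFA}$ belongs to $\mathcal R_{\mathcal{LOG}}$, and $R\trianglelefteq R_{DFA}$ for every $R\in\mathcal R_{\mathcal{LOG}}$.*

**Proof:** To evaluate a DFA on a word, check the format of its table and then follow the transitions, keeping pointers to the current state and the current letter. This takes logarithmic space, so $R_{DFA}\in\mathcal R_{\mathcal{LOG}}$.

Now let $T$ be a deterministic logspace machine deciding $E(R)$. For some integer $k$ depending only on $T$, at most $N=(s+n+3)^k$ configurations occur on all the inputs with $|r|\le s$ and $|w|\le n$.

*The word.* Number the pairs $(i,a)\in\{1,\dots,n+1\}\times(\Sigma\cup\{\dashv\})$ lexicographically from $0$ to $m-1$. If $(i,a)$ has number $j$, let $x_j(w)=1$ when $w{\dashv}$ has the letter $a$ in position $i$, and $x_j(w)=0$ otherwise. Put

$$f(w,s,n)=\bigl(x_0(w)\,x_1(w)\cdots x_{m-1}(w)\bigr)^N .$$

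*The automaton.* Fix $r\in R^{[s]}$. The *run* of a word $y\in\Sigma^{[n]}$ is the sequence of configurations of $T$ on $(r,y)$. Let $V$ be the set of configurations in these runs, and let $v_0$ be their common first configuration. Define

$$S(u,j,b)=\{v:\text{the run of some } y\in\Sigma^{[n]} \text{ with } x_j(y)=b \text{ steps from } u \text{ to } v\}.$$

Let $g(r,s,n)$ encode the DFA $M$ with state set $V\times\mathbb Z_m$, start state $(v_0,0)$, and transitions

$$\delta\bigl((u,j),b\bigr)=\begin{cases}(v,\,j+1)&\text{if } S(u,j,b)=\{v\},\\ (u,\,j+1)&\text{if } S(u,j,b) \text{ is not a singleton.}\end{cases}$$

A state $(u,j)$ is accepting if the control state of $u$ is "accept". The word $f(w,s,n)$ consists of $mN$ easily computed bits, and $M$ has at most $mN$ states. Requirements 2 and 3 therefore hold.

*Correctness.* Let $M$ read $f(w,s,n)$, where $w\in\Sigma^{[n]}$. The letter it reads in a state $(u,j)$ is always $x_j(w)$. Suppose that the run of $w$ steps from $u$ to $v$.

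**(a)** *For every $j$, $v\in S(u,j,x_j(w))$.* Take $y=w$.

**(b)** *For some $j$, $S(u,j,x_j(w))=\{v\}$.* If $u$ scans position $i$ of $w{\dashv}$, holding the letter $a$, let $j$ be the number of $(i,a)$. If $u$ scans the fixed prefix $\vdash r\,\#$, take any $j$. Every $y$ with $x_j(y)=x_j(w)$ then puts the same symbol under the head as $w$ does, so its run can leave $u$ only for $v$.

By (a), when $M$ holds $u$ it can only keep $u$ or replace it by $v$. By (b), it makes the replacement within $m$ letters. The run of $w$ has fewer than $N$ steps, because a halting deterministic computation repeats no configuration. Hence $M$ reaches the halting configuration of this run within the $mN$ letters available. It keeps that configuration, since no run steps out of it. Thus $M$ accepts $f(w,s,n)$ exactly when $T$ accepts $(r,w)$, which is requirement 1. $\square$

The argument also gives Corollaries 5.3 and 5.5 of [8]. Define $R_{NFA}$ and $R_{altDFA}$ like $R_{DFA}$, using nondeterministic and alternating one-way finite automata. For the alternating case we use the theorem of Chandra, Kozen, and Stockmeyer [2] that $\mathcal P$ is the class of languages accepted in logarithmic space by Turing machines with existential and universal states.

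**Corollary 3.2** *The problems $R_{NFA}$ and $R_{altDFA}$ are prediction-complete for $\mathcal R_{\mathcal{NLOG}}$ and $\mathcal R_{\mathcal P}$, respectively.*

**Proof:** An NFA is evaluated in nondeterministic logspace by guessing its transitions. An alternating automaton is evaluated in polynomial time by computing, for successively longer suffixes of the word, the set of states from which the suffix is accepted.

For hardness, let $T$ be a nondeterministic or alternating logspace machine for $E(R)$. By adding a step counter, we may assume that all its computation paths halt. They then repeat no configuration, and so have fewer than $N$ steps. Let $V$ contain the configurations reachable on the inputs $(r,y)$ with $y\in\Sigma^{[n]}$.

Now let the *step* from a nonhalting configuration $u$ on $(r,y)$ mean the disjunction or conjunction of its successors, according to the type of $u$. Let $S(u,j,b)$ collect these steps over all $y\in\Sigma^{[n]}$ such that $x_j(y)=b$ and $u$ is reachable on $(r,y)$. When this set is a singleton, $M$ takes that step, with each successor $v$ replaced by $(v,j+1)$. Otherwise $M$ goes to $(u,j+1)$. Everything else is unchanged. If $T$ is nondeterministic, then $M$ is an NFA.

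Statements (a) and (b) hold as before, with the step from $u$ on $(r,w)$ in place of $v$. So $M$ waits fewer than $m$ letters and then branches exactly as $T$ does. Induction on $h$ gives the following for each $u$ reachable on $(r,w)$ whose paths have at most $h$ steps: when $M$ holds $u$ with at least $hm$ letters of $f(w,s,n)$ unread, it accepts exactly when $T$ accepts from $u$. Take $u=v_0$ and $h=N$. $\square$

## 4 Conclusion

### Summary of results

Theorem 3.1 was proved from the definitions by a single reduction. The four parts of the original argument are dispensed with as follows.

- The representation is not built into a new machine. It is a part of the tape on which all runs agree.
- Head movement is not simulated. The proof never mentions where the head goes next.
- Word lengths are not separated. The end marker is one more letter, and all of $\Sigma^{[n]}$ is treated at once.
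- There is no auxiliary problem, so transitivity is not needed.

Unlike the folklore route, the proof also constructs no branching program. The earlier proofs were already elementary, and their counting of configurations and repetition of the input remain. The saving is in the constructions that must be specified and verified. We have not treated the completeness results of [8] for formulas, grammars, pushdown automata, or circuits.

### Computing the automaton

Evaluating $S(u,j,b)$ literally requires a search through $\Sigma^{[n]}$, which Definition 2.2 permits. If an efficiently computable $g$ is wanted, the explicit waiting rule can be used with the same $f$. Let $V$ contain all configurations within the space and input-length bounds. On reading a $1$ for the pair $(i,a)$, perform one step of $T$ if its head is on the prefix $\vdash r\,\#$, or on the $i$-th cell after that prefix, using $a$ as the scanned symbol in the latter case. Wait in all other cases, and also when $T$ has halted or the step would leave $V$.

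On $f(w,s,n)$ every step taken in this way is correct. Until $T$ halts, every $m$ consecutive letters produce a step. The last paragraph of the proof of Theorem 3.1 therefore applies, and $g$ is now computable in time polynomial in $s$ and $n$.
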